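# EXTENSION OF SEMI-DIFFERENTIABLE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sensitivity analysis, mappings are often defined only on a closed set $C$ and are assumed to be semi-differentiable (Hadamard directionally differentiable) relative to $C$. We ask whether a mapping with this property at every point of $C$ extends to a mapping that is semi-differentiable on the whole space. In finite dimensions it does whenever $C$ is derivable, although it need not for other compact sets in the plane. In every infinite-dimensional Banach space, extension fails for some compact derivable set. It is restored, in all Banach spaces and by a linear operator, under a stronger form of derivability. This form holds for convex sets and for $\mathscr C^1$ constraint systems satisfying Robinson's qualification. In particular, every nonempty closed convex set is the range of an everywhere semi-differentiable retraction. For arbitrary closed sets in $\mathbb R^n$, we characterize the fields of semi-derivatives that extensions can have. Between Euclidean spaces, semi-differentiable extension from a closed derivable set is possible with an arbitrarily small increase of the Lipschitz constant, but not always without an increase.

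## 1. Introduction

The parameters of an optimization problem are frequently confined to a set, such as an interval or a family of probability measures, outside of which the data have no meaning. For this reason, when Levy and Rockafellar [1] studied the solution mapping

$$(1.1.1)\qquad G(p,z)=\{x\in C_X \mid z-F(p,x)\in M(p,x)\},\qquad p\in C_P,$$

they required $F$ to be semi-differentiable only *relative to* $C_P\times C_X$. A closely related notion underlies the delta method in statistics (see [2], [3]). It is remarked in [1, §3] that semi-derivatives on the whole space may be unavailable unless the mapping is extended artificially. This raises the question of whether such an extension exists. If $g$ is semi-differentiable relative to a closed set $C$ at each point of $C$, is it the restriction of an everywhere semi-differentiable mapping?

At a single point there is no difficulty. One extends the semi-derivative by Dugundji's theorem [4] and uses the resulting first-order approximation outside $C$. The problem is to serve all points of $C$ with one extension.

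For *linear* derivatives this problem has a long history, beginning with Jarník and Whitney. Aversa, Laczkovich and Preiss [5, Theorem 7] proved that a function with a prescribed relative derivative on a closed subset of $\mathbb R^n$ has a differentiable extension with that derivative exactly when the derivative is of the first Baire class. Koc and Zajíček [6] combined this with Whitney's $\mathscr C^1$ theorem, and Koc and Kolář [7] carried it to Fréchet derivatives in normed spaces. In the construction of [7], a value taken at one point is combined with a linear approximation taken from elsewhere. A nonlinear approximation cannot be moved to a new base point in this way, and we will see that even a constant field of semi-derivatives may admit no extension.

For nonlinear semi-derivatives, the closest result we know concerns a convex set in a Hilbert space. Zarantonello [8] showed that the metric projection is semi-differentiable at the points of the set, so composition with the projection takes care of those points. The projection can fail to be directionally differentiable elsewhere, even in the plane (Shapiro [9]). Nor is this device available for nonconvex sets or in general Banach spaces.

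Our main result is Theorem 5.2. For any closed set $C$ in any Banach space, it provides a linear operator whose extensions are semi-differentiable off $C$. They are also semi-differentiable at each $x\in C$ where the given mapping is semi-differentiable relative to $C$ and the set is *firmly derivable*. This means that $C$ is derivable at $x$, as in [1], and that

$$d(y-x,T_C(x))=o(|y-x|)\quad\text{as } y\to x \text{ in } C.$$

No compatibility between the semi-derivatives at different points is assumed. The theorem covers convex sets, qualified smooth constraint systems, and all derivable sets in finite dimensions. In separable spaces a weaker condition suffices, which covers pointwise derivable constraints in $L^p$, $1\le p<\infty$.

Derivability cannot simply be dropped, even in $\mathbb R^2$ (Example 5.6), and derivability alone is sufficient only in finite dimensions (Example 5.7). For an arbitrary closed set in $\mathbb R^n$, Theorem 4.2 gives a necessary and sufficient condition for extension with prescribed semi-derivatives. It reduces to the theorem of [5] when these are linear. Finally, Theorem 5.4 is a semi-differentiable version of Kirszbraun's theorem for derivable sets in Euclidean spaces, with an arbitrarily small loss in the constant. Example 5.8 shows that some loss is unavoidable.

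Throughout, $X$ and $Y$ are real Banach spaces, $B(x,r)$ is an open ball, $C\subseteq X$ is nonempty and closed, and $d(y):=d(y,C)$. In §2 we compare three forms of derivability. In §3 we show that every Banach space has semi-differentiable partitions of unity. Section 4 treats prescribed semi-derivatives, and §5 contains the main theorem and the examples.

## 2. Derivability of sets

For $x\in C$, $t>0$ and a mapping $g$, write

$$C_t:=\frac{C-x}{t},\qquad \Delta_tg_x(v):=\frac{g(x+tv)-g(x)}{t}.$$

The *contingent cone* $T_C(x)$ consists of the limits of sequences $v_n\in C_{t_n}$ with $t_n\downarrow0$. The set $C$ is *derivable at $x$* if $d(v,C_t)\to0$ as $t\downarrow 0$ for every $v\in T_C(x)$. When no point is mentioned, a property is meant to hold at every point.

**Definition 2.1** [1]. A mapping $g\colon C\to Y$ is *semi-differentiable relative to $C$* at $x\in C$ if for every $v\in T_C(x)$ there is a vector $D_Cg_x(v)$ such that $\Delta_{t_n}g_x(v_n)\to D_Cg_x(v)$ whenever $t_n\downarrow0$, $v_n\in C_{t_n}$ and $v_n\to v$. For a mapping defined on a neighborhood of $x$, we omit the reference to $C$.

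We use some standard facts about mappings defined on a neighborhood of $x$ (see [2]). Semi-derivatives obey the chain rule, and Lipschitz convex functions are semi-differentiable. If $\dim X<\infty$, then $f$ is semi-differentiable at $x$ exactly when $f(x+h)=f(x)+D(h)+o(|h|)$ with $D$ continuous and positively homogeneous.

**Lemma 2.2.** *If $g$ is semi-differentiable relative to $C$ at $x$, there is $L$ such that $|g(y)-g(x)|\le L|y-x|$ for all $y\in C$ near $x$.*

*Proof.* Clearly $D_Cg_x(0)=0$. If the assertion fails, there are $y_n\in C$ with $|y_n-x|<n^{-2}$ and $|g(y_n)-g(x)|>n|y_n-x|=:t_n$. Then $t_n\to0$ and $v_n:=(y_n-x)/t_n\to0$, while $|\Delta_{t_n}g_x(v_n)|>1$. This is a contradiction. □

**Definition 2.3.** The set $C$ is *metrically derivable at $x$* if $d(v,C_t)\to d(v,T_C(x))$ as $t\downarrow0$ for every $v\in X$. It is *firmly derivable at $x$* if it is derivable at $x$ and $d(y-x,T_C(x))=o(|y-x|)$ as $y\to x$ in $C$.

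The first property is Wijsman convergence of the sets $C_t$. The approximation required in the second is familiar from the work of Maurer and Zowe [10].

Metric derivability implies derivability, and it follows in turn from firm derivability. To see the latter, let $T=T_C(x)$ and $|v|\le R$. Since $0\in C_t$, only points of $C_t$ of norm at most $2R$ matter in computing $d(v,C_t)$. Under firm derivability these points are uniformly within $o(1)$ of $T$. Hence

$$(2.3.1)\qquad \liminf_{t\downarrow0}\ \inf_{v\in V}d(v,C_t)\ \ge\ \inf_{v\in V}d(v,T)\quad\text{for every bounded }V\subseteq X,$$

while derivability gives $\limsup_{t\downarrow 0} d(v,C_t)\le d(v,T)$.

**Proposition 2.4.** *The set $C$ is firmly derivable at $x\in C$ in each of the following cases:*

(a) *$\dim X<\infty$ and $C$ is derivable at $x$;*

(b) *$C$ is convex;*

(c) *$C=\Phi^{-1}(K)$, where $\Phi$ is a $\mathscr C^1$ mapping into a Banach space, $K$ is closed and convex, and Robinson's qualification $0\in\operatorname{int}\,(\Phi(x)+\Phi'(x)X-K)$ holds;*

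(d) *$C$ is a finite union or a finite product of closed, firmly derivable sets.*

*Furthermore, let $X=L^p(\Lambda;\mathbb R^m)$ with $\Lambda\subseteq\mathbb R^k$ measurable and $1\le p<\infty$. If $K\subseteq\mathbb R^m$ is closed and derivable, then $C=\{u\in X\mid u(\lambda)\in K\text{ a.e.}\}$ is metrically derivable.*

*Proof.* Case (a) follows from compactness of the unit sphere. In case (b), the sets $C_t$ increase as $t\downarrow0$, and $T_C(x)$ is the closure of their union.

In case (c), Robinson's stability theorem [11, Theorem 2.87] gives $d(y,C)\le\kappa\,d(\Phi(y),K)$ for $y$ near $x$. The same theorem applies to the linearization $\Phi_0$ of $\Phi$ at $x$ and the convex set $C^0=\Phi_0^{-1}(K)$. Thus a point $y$ of either of the sets $C$, $C^0$ is within $o(|y-x|)$ of the other, and (c) follows from (b).

In case (d), the contingent cone is the union or the product of the corresponding cones, and both requirements are immediate.

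For the last assertion, measurable selection of nearest points, case (a) and dominated convergence give

$$d(v,C_t)=\big\|d\big(v(\cdot),(K-x(\cdot))/t\big)\big\|_p\ \longrightarrow\ \rho(v):=\big\|d\big(v(\cdot),T_K(x(\cdot))\big)\big\|_p .$$

Hence $T_C(x)=\{v\mid v(\lambda)\in T_K(x(\lambda))\text{ a.e.}\}$. A second measurable selection gives $d(v,T_C(x))=\rho(v)$. □

## 3. Semi-differentiable partitions of unity

Smooth partitions of unity exist only in special Banach spaces (see [12, Chapter VIII]). Semi-differentiable ones always exist, because the distance to a subspace is a convex function.

**Proposition 3.1.** *Let $\mathscr U$ be a family of open subsets of a Banach space $X$, with union $O$. There is a locally finite partition of unity $\{\psi_i\}$ on $O$, consisting of locally Lipschitz semi-differentiable functions, such that each set $\{\psi_i>0\}$ lies in a member of $\mathscr U$.*

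*Proof.* Call a set *elementary* if it is a finite intersection of sets $\{q<a\}$ or $\{q>a\}$, with $q$ convex and Lipschitz on $X$. An elementary set $V$ equals $\{\varphi_V>0\}$, where $\varphi_V$ is the minimum of the corresponding functions $(a-q)_+$ and $(q-a)_+$. This function is Lipschitz and semi-differentiable. A family of sets is *discrete* if every point of $X$ has a neighborhood meeting at most one member, and *$\sigma$-discrete* if it is a countable union of discrete families.

Fix $\varepsilon>0$. We claim that for every closed subspace $Z$, the set $\{y\mid d(y,Z)<\varepsilon\}$ is covered by a $\sigma$-discrete family of elementary sets of diameter at most $2\varepsilon$. The proof is by induction on the density character $\kappa$ of $Z$. If $Z$ is separable, countably many balls suffice.

Otherwise let $\{z_\alpha\}_{\alpha<\kappa}$ be dense in $Z$. Let $Z_\alpha$ and $Z_\alpha^-$ be the closed spans of $\{z_\beta\}_{\beta\le\alpha}$ and $\{z_\beta\}_{\beta<\alpha}$. The induction hypothesis supplies a cover $\bigcup_n\mathscr V_{\alpha,n}$ for $Z_\alpha$, with each $\mathscr V_{\alpha,n}$ discrete. For rationals $0<a<b<\varepsilon$, put

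$$U_\alpha^{a,b}:=\{y\mid d(y,Z_\alpha)<a,\ \ d(y,Z_\alpha^-)>b\},$$

omitting the second condition when $\alpha=0$. If $\alpha<\alpha'$, then $Z_\alpha\subseteq Z_{\alpha'}^-$, so $U_\alpha^{a,b}$ and $U_{\alpha'}^{a,b}$ are at least $b-a$ apart. Consequently, for each $(a,b,n)$, the elementary sets

$$U_\alpha^{a,b}\cap V\qquad(\alpha<\kappa,\ V\in\mathscr V_{\alpha,n})$$

form a discrete family. Given $y$ with $d(y,Z)<\varepsilon$, take the least $\alpha$ with $d(y,Z_\alpha)<\varepsilon$. If $\alpha>0$, then $d(y,Z_\alpha^-)\ge\varepsilon$. Hence $y\in U_\alpha^{a,b}$ for suitable $a$ and $b$, and $y$ lies in a member of some $\mathscr V_{\alpha,n}$. This proves the claim.

The rest is the standard argument (cf. [12, Lemma VIII.3.6]). Apply the claim with $Z=X$ and $\varepsilon=1,\frac12,\frac13,\dots$, and keep the sets that lie in a member of $\mathscr U$. This yields a cover $\bigcup_n\mathscr W_n$ of $O$ with each $\mathscr W_n$ discrete. Set

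$$\varphi_n:=\sum_{W\in\mathscr W_n}\varphi_W,\qquad \chi_{n,W}:=\varphi_W\prod_{k<n}(1-n\varphi_k)_+\quad(W\in\mathscr W_n).$$

For $y\in O$, let $n$ be least with $\varphi_n(y)>0$. Then some $\chi_{n,W}(y)$ is positive, and all $\chi_{n',W'}$ with $n'$ large vanish on a common neighborhood of $y$. The family is therefore locally finite on $O$ with positive sum, and we divide by that sum. □

This reduces the extension problem to what happens at the points of $C$.

**Lemma 3.2.** *There is a linear operator $S$, acting on arbitrary mappings $f\colon X\to Y$, with the following properties. The mapping $Sf$ agrees with $f$ on $C$, takes its values in $\operatorname{conv} f(X)$, and is locally Lipschitz and semi-differentiable on $X\setminus C$. If $f$ is semi-differentiable at $x\in C$, then so is $Sf$, with the same semi-derivative. When $\dim X<\infty$, one can arrange that $Sf$ is $\mathscr C^\infty$ on $X\setminus C$.*

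*Proof.* Cover $X\setminus C$ by the open sets $U_z=\{y\notin C\mid |y-z|<d(y)^2\}$, $z\notin C$. Take a partition of unity from Proposition 3.1, or a $\mathscr C^\infty$ one in finite dimensions, with $\{\psi_i>0\}\subseteq U_{z_i}$. Put $Sf=f$ on $C$ and $Sf=\sum_i\psi_if(z_i)$ elsewhere.

Only the assertion about $x\in C$ needs proof. Let $t_n\downarrow0$ and $h_n\to h$. Since $d(x+t_nh_n)\le t_n|h_n|$, the quotient $\Delta_{t_n}(Sf)_x(h_n)$ is a convex combination of finitely many quotients $\Delta_{t_n}f_x(h')$ with $|h'-h_n|\le t_n|h_n|^2$. The one farthest from $Df_x(h)$ tends to $Df_x(h)$, and so does the combination. □

## 4. Extension with prescribed semi-derivatives

In this section $X=\mathbb R^n$. We are given $g\colon C\to Y$ and, for each $x\in C$, a continuous, positively homogeneous mapping $D_x\colon\mathbb R^n\to Y$.

**Definition 4.1.** A closed set $P\subseteq C$ is *$\varepsilon$-coherent* if

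$$|D_x(v+h)-D_x(v)-D_{x'}(h)|\le\varepsilon|h|\quad\text{for all }x,x'\in P,\ v\in T_P(x),\ h\in\mathbb R^n.$$

**Theorem 4.2.** *There is a semi-differentiable $f\colon\mathbb R^n\to Y$ with $f(x)=g(x)$ and $Df_x=D_x$ for all $x\in C$ if and only if*

(a) *for each $x\in C$, one has $g(y)=g(x)+D_x(y-x)+o(|y-x|)$ as $y\to x$ in $C$; and*

(b) *for each $\varepsilon>0$, the set $C$ is a countable union of $\varepsilon$-coherent closed sets.*

*In that case $f$ can be taken to be $\mathscr C^\infty$ outside $C$.*

*Proof.* Suppose $f$ exists. Then (a) holds, and $f$ is continuous by Lemma 2.2. The sets

$$P_m:=\{x\in C\mid |\Delta_tf_x(u)-\Delta_{1/m}f_x(u)|\le\varepsilon\text{ whenever }|u|=1,\ 0<t\le1/m\}$$

are closed and cover $C$. Write $P_m$ as a countable union of closed sets $P$ so small that $|\Delta_{1/m}f_x(u)-\Delta_{1/m}f_{x'}(u)|\le\varepsilon$ for $x,x'\in P$ and $|u|=1$. Then

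$$|\Delta_tf_{x''}(h)-D_{x'}(h)|\le3\varepsilon|h|\quad\text{for }x',x''\in P\text{ and } t|h|\le1/m.$$

If $x\in P$ and $x_k=x+t_kv_k\in P$, with $t_k\downarrow0$ and $v_k\to v$, then

$$(4.2.1)\qquad \Delta_{t_k}f_{x_k}(h)=\Delta_{t_k}f_x(v_k+h)-\Delta_{t_k}f_x(v_k)\ \longrightarrow\ D_x(v+h)-D_x(v).$$

Thus $P$ is $3\varepsilon$-coherent, and (b) holds.

Conversely, assume (a) and (b), and put $J_x(y):=g(x)+D_x(y-x)$. We will find functions $\tau_x\colon(0,\infty)\to(0,\infty]$, with $\tau_x(r)\ge r^2$ and $\tau_x(r)=o(r)$ as $r\downarrow0$, such that

$$(4.2.2)\qquad |J_x(y)-J_{x'}(y)|\le\tau_x(|y-x|)+\tau_{x'}(|y-x'|)\quad\text{for }x,x'\in C,\ y\notin C.$$

Granting this, let $f_0=g$ on $C$. For $y\notin C$, the infimum of $\tau_{x'}(|y-x'|)$ over $x'\in C$ is at least $d(y)^2>0$. Choose $x'$ attaining it to within a factor of $2$ (any $x'$ if it is infinite), and put $f_0(y)=J_{x'}(y)$. By (4.2.2),

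$$|f_0(y)-J_x(y)|\le3\tau_x(|y-x|)\quad\text{for every }x\in C.$$

Together with (a), this shows that $f_0$ has semi-derivative $D_x$ at each $x\in C$. Then $f=Sf_0$ is the required extension.

*Proof of* (4.2.2). We begin with two estimates at a fixed point $x$. First, if $P$ is $\varepsilon$-coherent and $x\in P$, then as $y\to x$,

$$(4.2.3)\qquad |J_x(y)-J_{x'}(y)|\le\varepsilon|y-x'|+o(|y-x|),$$

uniformly over $x'\in P$ with $|y-x'|\le|y-x|$. By compactness, it suffices to check this along sequences $y_k=x+r_ku_k$ and $x_k'=x+r_kv_k$, where $r_k\downarrow0$, $|u_k|=1$, $u_k\to u$ and $v_k\to v\in T_P(x)$. With $h_k=u_k-v_k$, condition (a) and the continuity of $D_x$ give

$$r_k^{-1}\big(J_x(y_k)-J_{x'_k}(y_k)\big)=D_x(v+h_k)-D_x(v)-D_{x_k'}(h_k)+o(1),$$

and coherence applies. Second, with the convention $\sup\varnothing=0$,

$$\eta_x(r):=\sup\{|J_x(y)-g(x')|\ :\ |y-x|=r,\ x'\in C,\ |y-x'|\le r^4\}=o(r).$$

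This follows from (a), the homogeneity of $D_x$, and its uniform continuity on bounded sets.

For each $l\ge1$, list a sequence of $2^{-l}$-coherent closed sets covering $C$, and let $P_l(x)$ be the first one containing $x$. Choose numbers $\delta_j(x)\in(0,2^{-j})$, decreasing in $j\ge1$, such that for every $l\le j$:

1. $B(x,\delta_j(x))$ meets none of the sets preceding $P_l(x)$ in the $l$th list;
2. $|J_x(y)-J_{x'}(y)|\le2^{-l}|y-x'|+2^{-j}|y-x|$ whenever $x'\in P_l(x)$ and $|y-x'|\le|y-x|<\delta_j(x)$;
3. $|D_x(h)|\le|h|^{1/2}$ whenever $|h|<\delta_j(x)$.

Property 2 is available by (4.2.3). Let $j_x(r)$ be the largest $j$ with $2r^{1/4}<\delta_j(x)$, and put

$$\tau_x(r):=2^{1-j_x(r)}r+\eta_x(r)+r^2,$$

with $\tau_x(r)=\infty$ if there is no such $j$. Since $j_x(r)\to\infty$ as $r\downarrow0$, we have $\tau_x(r)=o(r)$.

In (4.2.2) we may assume that $r':=|y-x'|\le r:=|y-x|$ and that the right side is finite, so that $r<1$. If $r'\le r^4$, property 3 gives $|J_{x'}(y)-g(x')|\le r^2$, and the left side is at most $\eta_x(r)+r^2$.

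If $r'>r^4$, put $j=j_x(r)$, $j'=j_{x'}(r')$ and $l=\min\{j,j'\}$. Then

$$|x-x'|\le2r<2(r')^{1/4}<\min\{\delta_j(x),\delta_{j'}(x')\}.$$

Property 1, used at both points, shows that $P_l(x)=P_l(x')$. By property 2, the left side of (4.2.2) is at most

$$2^{-l}r'+2^{-j}r\le2^{-j'}r'+2^{1-j}r\le\tau_{x'}(r')+\tau_x(r).\qquad\square$$

When the $D_x$ are linear functionals, coherence says that $\|D_x-D_{x'}\|\le\varepsilon$ on $P$. Condition (b) is then the classical description of the first Baire class, and we recover [5, Theorem 7].

In general, (b) is more than a condition on the dependence of $D_x$ on $x$. Let $C$ be the horizontal axis in $\mathbb R^2$, let $g=0$, and let $D_x(h)=h_2^2/|h|$ for every $x$. Then (a) holds. However, taking $h=(0,1)$ and $|v|\to\infty$ shows that a $\frac12$-coherent set has only isolated points, so (b) fails.

The identity in (4.2.1) is the usual source of additivity of directional derivatives outside small sets; see [13], and [14] for mappings defined on subsets. The use of property 1 at two points comes from the gauge description of the first Baire class in [15].

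## 5. Extension from derivable sets

We now dispense with prescribed derivatives. The idea is to average $g$ over points of $C$ chosen by a rule that commutes with translations and dilations and passes to the limit from $C_t$ to $T_C(x)$. Nearest points may not exist and may jump, so the choice is randomized. Let $\Omega=(0,1)^{\mathbb N}$ carry the product of Lebesgue measures.

**Lemma 5.1.** *To every closed set $A\subseteq X$ with $d(0,A)=1$ one can assign a Borel mapping $\xi_A\colon\Omega\to A\cap B(0,4)$ with separable range, in such a way that $\xi_{A_n}\to\xi_A$ almost everywhere whenever*

$$(5.1.1)\qquad d(w,A_n)\to d(w,A)\quad\text{for every }w\in X$$

*and, in case $X$ is not separable,*

$$(5.1.2)\qquad \liminf_n\ \inf_{w\in V}d(w,A_n)\ \ge\ \inf_{w\in V}d(w,A)\quad\text{for every bounded }V\subseteq X.$$

*Proof.* Fix a well-ordered dense set $\Sigma\subseteq X$, ordered as a sequence if $X$ is separable. Given $s=(s_1,s_2,\dots)\in\Omega$, put $w_0=0$, and let $w_k$ be the first $w\in\Sigma$ such that

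$$|w-w_{k-1}|<2^{2-k}\quad\text{and}\quad d(w,A)<2^{-k}s_k .$$

Such points exist because $d(w_{k-1},A)\le2^{1-k}$. The sequence converges to a point $\xi_A(s)\in A\cap B(0,4)$, and $|\xi_A(s)-w_k|\le2^{2-k}$.

Fix the value of $w_{k-1}$. For $w\in\Sigma\cap B(w_{k-1},2^{2-k})$, let $V$ be the set of its predecessors in that ball. With $\inf\varnothing=\infty$, we have $w_k=w$ exactly when

$$(5.1.3)\qquad d(w,A)<2^{-k}s_k\le\inf_{w'\in V}d(w',A).$$

For different $w$, these conditions define disjoint intervals of values of $s_k$, each of which is empty or has positive length. Only countably many are nonempty. By induction, each $w_k$ is a Borel function of $s$ with countable range. Hence $\xi_A$ is Borel with separable range.

Only countably many endpoints occur in these intervals. For almost every $s$, therefore, both inequalities in (5.1.3) are strict at every stage. Fix such an $s$, and let $w_k^n$ be the points constructed from $A_n$. At a given stage, the first inequality holds with $A_n$ in place of $A$ for all large $n$, by (5.1.1). So does the second, either by (5.1.2) or, in the separable case, by (5.1.1) and the finiteness of $V$. By induction on $k$, we get $w_k^n=w_k$ for all large $n$. Thus $\limsup_n|\xi_{A_n}(s)-\xi_A(s)|\le2^{3-k}$ for every $k$. □

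For a nonempty closed set $A$ and a point $y$, define $\pi_A(y,s):=y$ if $y\in A$, and otherwise

$$\pi_A(y,s):=y+\rho\,\xi_{(A-y)/\rho}(s),\qquad\text{where }\rho=d(y,A).$$

Then $\pi_A(y,s)\in A$ and $|\pi_A(y,s)-y|\le4d(y,A)$.

**Theorem 5.2.** *Let $X$ and $Y$ be Banach spaces, and let $C\subseteq X$ be nonempty and closed. There is a linear operator $E$ assigning to each mapping $g\colon C\to Y$ an extension $Eg\colon X\to\operatorname{conv}g(C)$ that is locally Lipschitz and semi-differentiable on $X\setminus C$ and has the following property. Suppose that $g$ is semi-differentiable relative to $C$ at $x\in C$, and that either*

(A) *$C$ is firmly derivable at $x$, or*

(B) *$X$ is separable and $C$ is metrically derivable at $x$.*

*Then $Eg$ is semi-differentiable at $x$, and with $T=T_C(x)$,*

$$(5.2.1)\qquad D(Eg)_x(h)=\int_\Omega D_Cg_x\big(\pi_T(h,s)\big)\,ds\quad\text{for all }h\in X.$$

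*In particular, if* (A) *or* (B) *holds at every point of $C$, then the mappings that are semi-differentiable relative to $C$ are exactly the restrictions of the semi-differentiable mappings on $X$.*

*Proof.* Since $g$ is arbitrary, we first replace $\pi_C$ by a mapping with finitely many values. For $y\notin C$, take a dense sequence $c_1,c_2,\dots$ in the range of $\pi_C(y,\cdot)$. Let $\sigma(y,s)$ be the first of $c_1,\dots,c_N$ within $d(y)^2$ of $\pi_C(y,s)$, or $c_1$ if there is none. Choose $N=N(y)$ so large that the latter case has measure at most $d(y)$. For $y\in C$ put $\sigma(y,s)=y$. In all cases $\sigma(y,s)\in C$ and $|\sigma(y,s)-y|\le4d(y)$. Define

$$E_0g(y):=\int_\Omega g(\sigma(y,s))\,ds,\qquad E:=SE_0 .$$

The integral is a finite convex combination. By Lemma 3.2, it remains to prove that $E_0g$ has the semi-derivative (5.2.1) at $x$.

Let $t_n\downarrow0$, $h_n\to h$ and $y_n=x+t_nh_n$. Either hypothesis gives metric derivability at $x$, so

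$$\rho_n:=d(y_n)/t_n=d(h_n,C_{t_n})\ \longrightarrow\ \rho:=d(h,T).$$

We claim that

$$(5.2.2)\qquad \frac{\pi_C(y_n,s)-x}{t_n}\ \longrightarrow\ \pi_T(h,s)\quad\text{for almost every }s.$$

If $\rho=0$, the left side is within $4\rho_n$ of $h_n$ and the right side is $h$, so the claim holds. If $\rho>0$, then for large $n$ the two sides are $h_n+\rho_n\xi_{A_n}(s)$ and $h+\rho\,\xi_A(s)$, where

$$A_n=(C_{t_n}-h_n)/\rho_n,\qquad A=(T-h)/\rho .$$

Uniformly for $w$ in bounded sets,

$$d(w,A_n)=\rho_n^{-1}d(h_n+\rho_nw,C_{t_n})=\rho^{-1}d(h+\rho w,C_{t_n})+o(1),$$

whereas $d(w,A)=\rho^{-1}d(h+\rho w,T)$. Metric derivability therefore gives (5.1.1), and under (A) the inequality (2.3.1) gives (5.1.2). Lemma 5.1 proves the claim.

Now put $v_n(s):=(\sigma(y_n,s)-x)/t_n\in C_{t_n}$. We have $|v_n(s)|\le5|h_n|$. Since $d(y_n)\to0$ and $d(y_n)^2/t_n\to0$, it follows from (5.2.2) that $v_n\to\pi_T(h,\cdot)$ in measure. Moreover,

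$$\Delta_{t_n}(E_0g)_x(h_n)=\int_\Omega\Delta_{t_n}g_x(v_n(s))\,ds,$$

and the integrands are uniformly bounded for large $n$, by Lemma 2.2.

Every subsequence has a further subsequence along which $v_n\to\pi_T(h,\cdot)$ almost everywhere. Along it, the integrands converge almost everywhere to $D_Cg_x(\pi_T(h,\cdot))$, by Definition 2.1. This function is thus Bochner integrable, and the integrals converge to its integral by dominated convergence. The limit does not depend on the subsequence, which proves (5.2.1). □

The use of locally finite convex combinations goes back to Dugundji [4]. Choosing the first admissible center at a random radius is a device of Calinescu, Karloff and Rabani [16], applied to Lipschitz extension by Lee and Naor [17]. Here the ordering is fixed, the choice is repeated at all finer scales, and the randomness serves only to make each choice stable under set convergence. We do not know whether separability is needed in (B).

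For the mapping (1.1.1), suppose that $C_P$ and $C_X$ are closed and firmly derivable and that $F$ is semi-differentiable relative to their product. By Proposition 2.4(d), the single mapping $EF$ is semi-differentiable on the whole space. It can replace $F$ without changing $G$, or the proto-derivative formula of [1, Theorem 4.1], at any base point.

**Corollary 5.3.** *For every nonempty closed convex set $C$ in a Banach space $X$, there is a semi-differentiable mapping $r\colon X\to C$ that fixes each point of $C$.*

*Proof.* Apply $E$ to the inclusion of $C$ in $X$, and use Proposition 2.4(b). □

Theorem 5.2 gives no control of Lipschitz constants. Between Euclidean spaces we obtain such control from a different, nonlinear operator.

**Theorem 5.4.** *Let $C\subseteq\mathbb R^n$ be nonempty and closed, let $g\colon C\to\mathbb R^m$ be $L$-Lipschitz for the Euclidean norms, and let $L'>L$. Then $g$ has an $L'$-Lipschitz extension to $\mathbb R^n$ that is $\mathscr C^\infty$ outside $C$ and is semi-differentiable at each $x\in C$ at which $C$ is derivable and $g$ is semi-differentiable relative to $C$.*

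*Proof.* After scaling $g$, we may assume that $L<1<L'$. For the graph $\Gamma$ of any $L$-Lipschitz mapping on a nonempty subset of $\mathbb R^n$, put

$$\Phi_\Gamma(a,b):=\sup_{(c,e)\in\Gamma}\Big\{\langle a,c\rangle-\langle b,e\rangle-\tfrac12|c|^2+\tfrac12|e|^2\Big\}.$$

This function is convex, and it is finite because $L<1$. Let $R_\Gamma=(I+\partial\Phi_\Gamma)^{-1}$ be its proximal mapping, and let $F_\Gamma(y)$ be the second component of $R_\Gamma(2y,0)$. Since $2R_\Gamma-I$ is nonexpansive, so is $F_\Gamma$.

For $(c,e)\in\Gamma$, the supremum defining $\Phi_\Gamma(c,e)$ is attained at $(c,e)$ itself. Hence $(c,-e)\in\partial\Phi_\Gamma(c,e)$, which gives $R_\Gamma(2c,0)=(c,e)$ and $F_\Gamma(c)=e$. Expanding squares shows that $R_\Gamma(2y,0)$ is the unique minimizer $(a,b)$ of

$$2|a-y|^2+\sup_{(c,e)\in\Gamma}\big\{|b-e|^2-|a-c|^2\big\}.$$

The construction therefore commutes with translations and dilations of $\Gamma$.

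Take $\Gamma=\operatorname{gph}g$, let $x$ be as in the statement, and put $\Gamma_t=(\Gamma-(x,g(x)))/t$. Then $\Delta_t(F_\Gamma)_x=F_{\Gamma_t}$. By hypothesis, $\Gamma_t$ converges to $\Gamma_0=\operatorname{gph}D_Cg_x$ in the Painlevé–Kuratowski sense. All these sets contain the origin and lie in the cone $\{|e|\le L|c|\}$. For fixed $(a,b)$, the supremum defining $\Phi_{\Gamma_t}(a,b)$ can thus be restricted to a ball independent of $t$.

It follows that $\Phi_{\Gamma_t}\to\Phi_{\Gamma_0}$ pointwise, hence locally uniformly by convexity, and so $R_{\Gamma_t}\to R_{\Gamma_0}$ pointwise. The nonexpansive mapping $F_\Gamma$ therefore has all directional derivatives at $x$ and is semi-differentiable there.

Finally, choose a $\mathscr C^\infty$ function $\theta$ that vanishes exactly on $C$, has Lipschitz constant at most $L'-1$, and satisfies $0\le\theta\le d^2$. A sum of bump functions with sufficiently small coefficients will do. With a smooth probability density $k$ supported in the unit ball, put

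$$f(y):=\int F_\Gamma(y+\theta(y)u)\,k(u)\,du .$$

Then $f$ is $L'$-Lipschitz and is $\mathscr C^\infty$ outside $C$. Since $|f-F_\Gamma|\le d^2$, it has the same values and semi-derivatives as $F_\Gamma$ at points of $C$. □

The operator $F_\Gamma$ is a proximal form of the explicit Kirszbraun extension of Azagra, Le Gruyer and Mudarra [18]. The function $\Phi_\Gamma$ is a Fitzpatrick function in rotated coordinates; Bauschke and Wang [19] used such functions for Kirszbraun extension. What is added here is the passage to semi-derivatives.

We finish with three examples that mark the limits of these theorems. The first two share a construction. Given $u_k\in X$ with $\frac12\le|u_k|\le2$ and $a_k\in\{0,1\}$, let $t_k=10^{-k^2}$ and

$$C:=\Big\{\sum_{k\ge1}\omega_kt_ku_k\ \Big|\ \omega_k\in\{0,1\}\Big\},\qquad g\Big(\sum\omega_kt_ku_k\Big):=\sum\omega_kt_ka_k .$$

If the digits of $x$ and $x'$ first differ in place $k$, then

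$$(5.5.1)\qquad x'-x=\pm t_k(u_k+o(1)),\qquad g(x')-g(x)=\pm t_k(a_k+o(1)),$$

with the same sign and with errors of size at most $10^{-k}$. Thus $C$ is a Cantor set, and $g$ is well defined and Lipschitz. Call a subset obtained by fixing finitely many initial digits a *cell*. For all large $k$, a given cell contains a pair $x$, $x+t_ku_k$ with $\Delta_{t_k}g_x(u_k)=a_k$.

**Lemma 5.5.** *Suppose that $f\colon X\to\mathbb R$ extends this $g$ and is semi-differentiable at every point of $C$. For any $h\in X$ and $\varepsilon>0$, every cell contains a cell $Q$ for which there are $c\in\mathbb R$ and $\delta>0$ with*

$$|\Delta_tf_x(h')-c|\le\varepsilon\quad\text{whenever }x\in Q,\ \ 0<t<\delta,\ \ |h'-h|<\delta .$$

*Proof.* For rational $c$ and $\delta$, consider the set of $x\in C$ at which the inequality holds for all such $t$ and $h'$. These countably many sets cover $C$. Each is closed: if $x_n\to x$, then $x+th'=x_n+th_n'$ with $h_n'\to h'$, and $g(x_n)\to g(x)$. Now apply Baire's theorem in the given cell. □

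**Example 5.6** (failure in the plane). Let $X=\mathbb R^2$, and let $(u_k,a_k)$ run cyclically through $(e_1,0)$, $(e_2,0)$ and $(e_1+e_2,1)$. By (5.5.1), every contingent cone lies in the union of the three lines spanned by the $u_k$. Likewise $g$ is semi-differentiable relative to $C$, with $D_Cg_x(\lambda u_k)=\lambda a_k$ whenever $\lambda u_k\in T_C(x)$. Yet *no extension of $g$ is semi-differentiable at all points of $C$.*

Suppose $f$ were one. Apply Lemma 5.5 with $\varepsilon=\frac1{10}$, first for $h=e_2$ and then for $h=e_1+e_2$. This gives a common cell $Q$ and constants $c$ and $c'$. Pairs in $Q$ in these two directions show that $|c|\le\varepsilon$ and $|c'-1|\le\varepsilon$. For a pair $x$, $x'=x+t_ke_1$ in $Q$ we have $g(x')=g(x)$, so

$$\Delta_{t_k}f_x(e_1+e_2)=\Delta_{t_k}f_{x'}(e_2).$$

Taking $k$ large gives $|c-c'|\le2\varepsilon$. Hence $1\le4\varepsilon$, which is false.

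**Example 5.7** (failure for a derivable set). Let $X$ be any infinite-dimensional Banach space. By Riesz's lemma there are unit vectors $e_1,e_2,\dots$ at mutual distances at least $\frac12$. Let $(j(k),a_k)$ take each value in $\{10,11,\dots\}\times\{0,1\}$ infinitely often, and put

$$u_k:=e_{j(k)}+e_k/j(k).$$

For $k\ne l$, the distance $|u_k-u_l|$ is at least $\frac3{10}$ if $j(k)\ne j(l)$, and at least $\frac1{2j}$ if $j(k)=j(l)=j$. So $(u_k)$ has no convergent subsequence, and (5.5.1) gives $T_C(x)=\{0\}$ for every $x\in C$. Therefore $C$ is derivable, and the Lipschitz function $g$ is semi-differentiable relative to $C$. Again *no extension is semi-differentiable at all points of $C$.*

Suppose $f$ were one, and let $\varepsilon=\frac1{10}$. Since $\Delta_tf_x(0)=0$, Lemma 5.5 with $h=0$ gives a cell on which $|\Delta_tf_x(h')|\le2\varepsilon$ for $t<\delta$ and $|h'|<\delta$. Fix $j\ge10$ with $1/j<\delta$. A second application, with $h=-e_j$, gives a smaller cell $Q$ and a constant $c$.

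For large $k$ with $j(k)=j$, take a pair $x$, $x'=x+t_ku_k$ in $Q$. Since $x'-t_ke_j=x+t_ke_k/j$,

$$\Delta_{t_k}f_{x'}(-e_j)=\Delta_{t_k}f_x(e_k/j)-a_k ,$$

and so $|a_k+c|\le3\varepsilon$. Both values of $a_k$ occur, whence $1\le6\varepsilon$, which is false.

Together with Theorem 5.2 and Proposition 2.4(a), this gives a characterization: *a Banach space is finite-dimensional if and only if every real function that is semi-differentiable relative to a closed derivable subset has a semi-differentiable extension to the whole space.*

**Example 5.8** (the Lipschitz constant cannot be kept). Let $u$ be the convex function on $\mathbb R$ with $u(0)=0$ and $u'(\alpha)=\alpha(2+\sin\log|\alpha|)$, and let $u^*$ be its conjugate. Both are nonnegative and bounded by multiples of the square. Let $C\subseteq\mathbb R^2$ be the union of the disjoint closed convex sets

$$\{(\alpha,-r)\mid r\ge u(\alpha)\}\quad\text{and}\quad\{(\beta,1+s)\mid s\ge u^*(\beta)\}.$$

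Define $g(\alpha,-r)=(\alpha,r)$ on the first and $g(\beta,1+s)=(-\beta,1-s)$ on the second. The set $C$ is derivable. On each piece $g$ is an affine isometry, so $g$ is semi-differentiable relative to $C$. For $p=(\alpha,-r)$ and $q=(\beta,1+s)$ in the two pieces,

$$|p-q|^2-|g(p)-g(q)|^2=4(r+s-\alpha\beta)\ge0.$$

Thus $g$ is nonexpansive, and equality holds when $\beta=u'(\alpha)$, $r=u(\alpha)$ and $s=u^*(\beta)$. For such a pair, any nonexpansive extension $f$ must carry the midpoint of $p$ and $q$ to the midpoint of their images:

$$f\Big(\frac{\alpha+\beta}2,\frac{1+s-r}2\Big)=\Big(\frac{\alpha-\beta}2,\frac{1+r-s}2\Big).$$

As $\alpha\downarrow0$, these midpoints approach $(0,\frac12)$ in the direction $(1,0)$. With $t=(\alpha+\beta)/2$, the first component of the difference quotient is $(\alpha-\beta)/(\alpha+\beta)$, which oscillates between $0$ and $-\frac12$. Hence no nonexpansive extension is semi-differentiable at $(0,\frac12)$, and Theorem 5.4 fails for $L'=L$.

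The example has a consequence for proto-derivatives. Under Minty's correspondence [20], the pairs $(p+g(p),\,p-g(p))$ form the graph of a monotone multifunction on $\mathbb R^2$, whose maximal monotone extensions come from the nonexpansive extensions of $g$. This multifunction is proto-differentiable everywhere, since its graph is a union of two closed convex sets. On the other hand, a derivable Lipschitz graph cannot have two different tangent vectors over the same direction. Therefore none of its maximal monotone extensions is proto-differentiable everywhere.
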